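\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ly}{\mathcal{L}_y}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\Tik}{\mathcal{T}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\xb}{\overline{x}}
\newcommand{\Rb}{\overline{R}}
\newcommand{\eb}{\overline{e}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Argmin}{Argmin}

\title{Polynomial-Time Recovery Guarantees of Unsupervised Neural Networks of Any Width Trained with Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

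\begin{document}
\maketitle

\begin{abstract}
Buskulic, Fadili and Qu\'eau proved convergence and recovery guarantees for Deep Image Prior (DIP) networks trained by gradient descent. They assume bounded iterates and a small initial loss, and meet the second requirement with very wide networks. We obtain such guarantees with an explicit step-size and no boundedness assumption, under a condition that only involves the excess of the initial loss over the loss of the zero signal. This condition can be met at every width and depth, for instance by starting the last layer at zero. For convex losses our bounds on the trajectory are polynomial, whatever the hidden layers are. Accuracy $\epsilon$ is then reached in training time $O(\epsilon^{-2})$, without a Kurdyka-\L ojasiewicz assumption and without any dependence on the conditioning of the forward operator. The main tool is a scale-invariant gradient inequality for convex functions. For the squared loss and a last layer started at zero, we deduce that early stopping recovers the signal at the optimal order under every H\"older source condition, with a network and a step-size that do not depend on the noise level.
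\end{abstract}

\noindent\textbf{Keywords:} Inverse problems, Deep Image/Inverse Prior, Gradient descent, Iteration complexity, Early stopping

\section{Introduction}

\noindent\textbf{Problem statement.}
We wish to estimate a signal $\xb\in\R^n$ from the data
\[
y=A\xb+\varepsilon\in\R^m,
\]
where $A\neq0$ is a known matrix and $\varepsilon$ is noise. The DIP method~\cite{UVL} searches for the signal among the outputs $g(u,\theta)$ of a neural network with a frozen input $u$. Given a loss $\Ly:\R^m\to\R_+$, the parameters are fitted by the iteration
\begin{equation}\label{eq:gd}
\theta_{\tau+1}=\theta_\tau-\gamma\nabla f(\theta_\tau),\qquad f(\theta)=\Ly(Ag(u,\theta)),
\end{equation}
with a fixed step-size $\gamma>0$. The objective $f$ is in general non-convex, even when $\Ly$ is convex. We ask how many iterations are needed to fit the data, and how well $\xb$ is recovered, when the network may be narrow and its parameters may travel far.

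\medskip
\noindent\textbf{Literature overview.}
The closest work is that of Buskulic, Fadili and Qu\'eau~\cite{BFQgd}, which carries their analysis of the gradient flow~\cite{BFQflow} over to \eqref{eq:gd}. Let $\Ly$ satisfy the Kurdyka-\L ojasiewicz (KL) inequality with desingularizing function $\psi$, and let $J$ be the Jacobian of the network. Their main theorem gives convergence rates when $(\theta_\tau)$ is assumed bounded and
\begin{equation}\label{eq:old}
\smin(J(\theta_0))>0,\qquad
\frac{2\nu_1\psi(f(\theta_0))}{\sigma_A\,\smin(J(\theta_0))}<R=\frac{\smin(J(\theta_0))}{2\Lip_{\Ball(\theta_0,R)}(J)}.
\end{equation}
Here $\sigma_A$ is the smallest non-zero singular value of $A$, and $\nu_1\in\,]1,4]$ depends on $\gamma$. A recovery bound follows under restricted injectivity. Their later study of inertial training~\cite{BFQin} uses a condition of the same type. Such conditions keep $J$ close to its initial value, as in the theory of lazy training~\cite{COB,OS}.

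Several results apply to narrow networks. Robin et al.~\cite{RSL} derive KL inequalities from Rayleigh quotients of the tangent kernel. Chatterjee~\cite{Cha} proves convergence under a local Polyak-\L ojasiewicz condition, without assuming bounded iterates. He verifies it at fixed width for increasing activations, positive hidden weights and large output weights. For deep \emph{linear} networks, Ji and Telgarsky~\cite{JT} assume that the initial loss is at most that of the zero predictor, and Arora et al.~\cite{ACGH} obtain explicit rates from a related deficiency margin. We borrow from these two papers the idea of comparing with the zero output.

On the recovery side, Jahn and Jin~\cite{JJ}, building on~\cite{HS}, show that the discrepancy principle is order-optimal for a two-layer convolutional generator whose width grows polynomially with the inverse noise level. The networks of~\cite{ZWZ} also grow as the noise decreases.

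\medskip
\noindent\textbf{Contributions.}
We work with any smooth network that ends with a trained linear layer. This includes all the networks of~\cite{BFQgd}. Theorem~\ref{thm:main} removes the boundedness assumption and replaces $\psi(f(\theta_0))$ in \eqref{eq:old} by the difference $\psi(f(\theta_0))-\psi(\Ly(0))$. Its main part is quantitative: for convex losses, the length of the trajectory and the degeneration of $J$ obey polynomial bounds, although training may leave the lazy regime. In particular, gradient descent fits the mean square error (MSE) in polynomially many iterations at every fixed depth and every width (Corollary~\ref{cor:poly}).

Theorem~\ref{thm:convex} gives a rate for all smooth convex losses in which neither $\psi$ nor $\sigma_A$ appears. Theorem~\ref{thm:rec} uses it to obtain a recovery bound of optimal order without restricted injectivity. Section~\ref{sec:example} shows that the threshold $\Ly(0)$ cannot be raised.

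\section{Preliminaries}

\subsection{General Notations}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, $\Ball(\theta,R)$ for a closed ball, and $[F\le c]$ for a sublevel set. We set $\kappa(A)=\norm{A}/\sigma_A$. The MSE is $\Ly(v)=\frac12\norm{v-y}^2$.

\begin{definition}
A \emph{network} is a map $g(u,\theta)=Vh(\omega)$, where $\theta=(V,\omega)$, $V\in\R^{n\times k}$, and $h(\omega)\in\R^k$ is the output of the hidden layers for the input $u$ and the weights $\omega$. The parameter norm is $\norm{\theta}^2=\norm{V}_F^2+\norm{\omega}^2$. The network is \emph{fully connected of depth $H\geq2$} if $\omega=(W^{(1)},\dots,W^{(H-1)})$ and $h=g^{(H-1)}$, where
\[
g^{(0)}=u,\qquad g^{(l)}=\phi(W^{(l)}g^{(l-1)}).
\]
As in~\cite{BFQgd}, the activation $\phi$ acts entrywise, $|\phi'|\le B$, and $\phi'$ is $B$-Lipschitz.
\end{definition}

Let $F(x)=\Ly(Ax)$, so that $f=F\circ g$ and $F(0)=\Ly(0)$. The values of $g,h,f$ at $\theta_\tau$ are denoted $x_\tau,h_\tau,f_\tau$. For the Jacobian we put $\smin(J)=\min_{\norm{v}=1}\norm{J^\top v}$, which is the quantity used in the proofs of~\cite{BFQgd}. With $x=Vh$, differentiation with respect to $V$ gives $\nabla_Vf=\nabla F(x)h^\top$ and $JJ^\top\succeq\norm{h}^2I_n$. Hence
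\begin{equation}\label{eq:basic}
\smin(J)\ge\norm{h},\qquad \norm{V}_F\norm{h}\ge\norm{x},\qquad
\norm{V}_F\norm{\nabla f(\theta)}\ge\norm{x}\norm{\nabla F(x)}.
\end{equation}
For $R>0$ we define
\[
\sigma_R=\min_{\Ball(\theta_0,R)}\smin(J),\qquad
\lambda_R=\min_{\Ball(\theta_0,R)}\norm{\nabla f},\qquad
L_R=\Lip_{\Ball(\theta_0,R)}(\nabla f)+\frac{\norm{\nabla f(\theta_0)}}{R}.
\]
Given also a level $c<F(0)$, a vector $z$ and a number $s$ with $F(z)<s\le c$, we set
\begin{equation}\label{eq:rad}
\rho=\dist(0,[F\le c])>0,\qquad R_0=\norm{V_0}_F+R,\qquad
\Rad(z,s)=R_0\,\frac{\norm{z}^2}{\rho^2}\sqrt{\frac{F(0)-c}{s-F(z)}}.
\end{equation}
When $F$ is convex, $\rho\ge(F(0)-c)/\norm{\nabla F(0)}$.

\subsection{KL inequality}
\begin{definition}[\cite{Kur}]
Let $\psi\in\mathcal C^0([0,r_0[)\cap\mathcal C^1(]0,r_0[)$ be strictly increasing, with $\psi(0)=0$. For a non-negative $\mathcal C^1$ function $G$, we write $G\in\mathrm{KL}_\psi(r_0)$ if $\psi'(G(v))\norm{\nabla G(v)}\ge1$ whenever $0<G(v)<r_0$.
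\end{definition}
The MSE corresponds to $\psi(s)=\sqrt{2s}$. If $G\in\mathrm{KL}_\psi(r_0)$ has a locally Lipschitz gradient, we have the classical error bound (see~\cite{BDLM})
\begin{equation}\label{eq:eb}
\dist(v,[G=0])\le\psi(G(v))\qquad\text{whenever }G(v)<r_0.
\end{equation}
Indeed, the gradient flow issued from $v$ has speed at most $-\frac{d}{dt}\psi(G)$. It therefore converges, within distance $\psi(G(v))$, to a critical point, and this point must be a zero of $G$.

\section{Recovery Guarantees at Any Width}

\subsection{Main Assumptions}
The first two assumptions below are always in force. The last two are not used in Theorems~\ref{thm:convex} and~\ref{thm:rec}.
\begin{enumerate}[label=\textbf{A-\arabic*.},ref=A-\arabic*,leftmargin=3.5em]
\item\label{a:loss} $\Ly$ is $\mathcal C^1$ with a locally Lipschitz gradient, and $\min\Ly=0$.
\item\label{a:net} $h$ is $\mathcal C^1$ with a locally Lipschitz Jacobian.
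\item\label{a:kl} $\Ly\in\mathrm{KL}_\psi(r_0)$ for some $r_0>f_0$.
\item\label{a:range} $\nabla\Ly(Ax)\in\ran A$ for all $x\in\R^n$.
\end{enumerate}
Assumption~\ref{a:net} covers fully connected networks, as well as smooth convolutional, residual or attention layers placed before $V$. Assumption~\ref{a:range} is what makes the inequality $\norm{\nabla F(x)}\ge\sigma_A\norm{\nabla\Ly(Ax)}$ valid. It is stated in~\cite{BFQflow}, and the proof in~\cite{BFQgd} relies on the same inequality. For the MSE it means $y\in\ran A$, which can be arranged by projecting $y$, without changing the iterates. Under~\ref{a:kl} and~\ref{a:range} we have $F\in\mathrm{KL}_{\psi/\sigma_A}(r_0)$, so $F$ has a zero by \eqref{eq:eb}. We denote by $x^\dagger$ a zero of minimal norm.

\subsection{Deterministic Results}
All proofs are in Appendix~\ref{app}. Let $\Psi$ be a primitive of $-(\psi')^2$, with the convention $\Psi^{-1}(\xi)=0$ if $\xi\ge\Psi(0^+)$.

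\begin{theorem}\label{thm:main}
Assume \ref{a:loss} to \ref{a:range} and fix $\nu\in\,]1,10/9]$. Let $R>0$ and $c\in[0,f_0]$, with $c<\Ly(0)$ or $c=0$, be such that
\begin{equation}\label{eq:init}
\sigma_R>0\qquad\text{and}\qquad
R':=\nu\min\left\{\frac{\psi(f_0)-\psi(c)}{\sigma_A\sigma_R},\ \frac{f_0-c}{\lambda_R}\right\}<R,
\end{equation}
where the second entry is omitted if $\lambda_R=0$. If $c=0$, put $\Rb=R$ and $\sigma=\sigma_R$. If $c>0$, put $\sigma=\min\{\sigma_R,\rho/\Rb\}$, where
\begin{equation}\label{eq:Rb}
\Rb=\begin{cases}
3\,\Rad\big(x^\dagger,\psi^{-1}(\sigma_A\rho)\big)&\text{if $\Ly$ is convex and }\psi(c)>\sigma_A\rho,\\[2pt]
R_0\exp\big(\nu\psi(c)/(\sigma_A\rho)\big)&\text{otherwise.}
\end{cases}
\end{equation}
Then, for every step-size with $\gamma L_{\Rb}\le1-1/\nu$, the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item We have $\sum_\tau\norm{\theta_{\tau+1}-\theta_\tau}\le\Rb$, and $\smin(J(\theta_\tau))\ge\sigma$ for all $\tau$. The iterates converge to a zero $\theta_\infty$ of $f$, and
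\[
f_\tau\le\Psi^{-1}(\xi_\tau),\qquad
\norm{\theta_\tau-\theta_\infty}\le\frac{\nu\zeta_\tau}{\sigma_A\sigma},
\]
where $\xi_\tau=\Psi(f_0)+\sigma_A^2\sigma^2\gamma\tau/\nu$ and $\zeta_\tau=\psi(\Psi^{-1}(\xi_\tau))$.
\item Suppose that $\Argmin\Ly=\{y\}$, and let $P_0$ be the orthogonal projector onto $\ker A$. Then
\begin{equation}\label{eq:rec1}
\norm{x_\tau-\xb}\le\frac{\zeta_\tau+\norm{\varepsilon}}{\sigma_A}+\norm{P_0(V_0h_\tau-\xb)}.
\end{equation}
Moreover, let $\Sigma'$ be a closed set containing all the $x_\tau$, such as $g(u,\Ball(\theta_0,\Rb))$, and let $\xb'$ be a projection of $\xb$ onto it. If $\norm{A(x-\xb')}\ge\lambda'\norm{x-\xb'}$ on $\Sigma'$ for some $\lambda'>0$, then
\begin{equation}\label{eq:rec2}
\norm{x_\tau-\xb}\le\frac{\zeta_\tau+\norm{\varepsilon}}{\lambda'}+\Big(1+\frac{\norm{A}}{\lambda'}\Big)\dist(\xb,\Sigma').
\end{equation}
\end{enumerate}
\end{theorem}

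For ill-posed problems $\sigma_A$ is tiny, and the data should only be fitted up to the noise. The next two results address this situation.

\begin{theorem}\label{thm:convex}
Assume \ref{a:loss}, \ref{a:net} and that $\Ly$ is convex. Let $R>0$ and $c<\Ly(0)$ satisfy
\begin{equation}\label{eq:init2}
0\le f_0-c<\tfrac{9}{10}\lambda_RR.
\end{equation}
Let $z\in\R^n$ and $\epsilon>0$ with $F(z)+\epsilon\le c$. If $\Rb\ge\Rad(z,F(z)+\epsilon)$ and $\gamma L_{\Rb}\le1/10$, then $f_\tau\le F(z)+\epsilon$ for some $\tau\le\lceil T_\epsilon/\gamma\rceil$, where
\[
T_\epsilon=\frac{R}{\lambda_R}+\frac{R_0^2\,\norm{z}^6\,(F(0)-c)}{4\rho^6\,\epsilon^2}.
\]
\end{theorem}

\begin{theorem}\label{thm:rec}
Let $\Ly$ be the MSE. Assume \ref{a:net}, $V_0=0$ and $h_0\ne0$. For all $\mu,M>0$ there exist $\gamma_0,C>0$, depending only on $h$, $\omega_0$, $\mu$ and $M$, with the following property. Let $m$, $n$ and $\delta>0$ be arbitrary, let $\gamma\le\gamma_0$, and suppose that
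\[
\norm{A}\le M,\qquad \xb=(A^\top A)^\mu w\ \text{ with }\norm{w}\le M,\qquad\norm{\varepsilon}\le\delta.
\]
Then the index $\tau_\delta=\min\{\tau:\norm{Ax_\tau-y}\le2\delta\}$ is well defined, and
\[
\gamma\tau_\delta\le C\delta^{-\frac{2}{2\mu+1}},\qquad
\norm{x_{\tau_\delta}-\xb}\le C\delta^{\frac{2\mu}{2\mu+1}}.
\]
\end{theorem}

\subsection{Discussion and Consequences}\label{sec:disc}

\noindent\textbf{The initialization.}
Under \eqref{eq:old}, Weyl's inequality gives $\sigma_R\ge\smin(J(\theta_0))/2$, so \eqref{eq:init} holds with $c=0$ and $\nu=\min\{\nu_1,10/9\}$. For our explicit range of step-sizes, the case $c=0$ thus yields the conclusions of~\cite{BFQgd}, without their boundedness assumption and without convexity in (ii). This case is the usual \L ojasiewicz trapping argument~\cite{AMA,Cha}. What is new is that $c$ may be any level below $\Ly(0)$.

In particular, \eqref{eq:init} holds whenever $h_0\ne0$ and $f_0\le\Ly(0)$. Indeed, $\sigma_R>0$ for small $R$ by \eqref{eq:basic}, and one takes $c$ slightly below $f_0$, or $c=0$ if $f_0=0$. This covers every initialization with $h_0\neq0$ and $x_0=0$. One can enforce $x_0=0$ by taking $V_0=0$, or by replacing any given $V_0$ with $V_0-x_0h_0^\top/\norm{h_0}^2$.

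When $\nabla f(\theta_0)\neq0$, there is also a choice that does not involve $\sigma_A$:
\begin{equation}\label{eq:choice}
R=\frac{\norm{\nabla f(\theta_0)}}{2L_1},\qquad c=f_0-\frac{\norm{\nabla f(\theta_0)}^2}{8L_1}.
\end{equation}
It gives $R\le1/2$ and $\lambda_R\ge\norm{\nabla f(\theta_0)}/2$, hence \eqref{eq:init2}, and it is admissible as soon as $c<\Ly(0)$. It also gives $c\ge3f_0/4$. Indeed, a gradient step of size $1/L_1$ stays in $\Ball(\theta_0,1)$ and lowers the non-negative function $f$ by at least $\norm{\nabla f(\theta_0)}^2/(2L_1)$.

\medskip
\noindent\textbf{Why the bounds are polynomial.}
Below the level $c$, the output has norm at least $\rho$. By \eqref{eq:basic}, the Jacobian can then degenerate only if $V$ grows. The KL inequality alone limits this growth by the second line of \eqref{eq:Rb}, which is exponential in $1/\sigma_A$. For convex $F$, we construct in Lemma~\ref{lem:key} an increasing function $\chi$ such that
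\[
\chi'(F(x))\,\norm{x}\,\norm{\nabla F(x)}\ge1\qquad\text{whenever }\inf F<F(x)<F(0),
\]
and which diverges at most logarithmically near the minimum of $F$. No further assumption is needed, even though smooth convex functions may fail the KL inequality~\cite{BDLM}. The product $\norm{x}\norm{\nabla F(x)}$ is precisely the one in \eqref{eq:basic}, and we deduce that $\norm{V}_F\exp(\chi(f)/2)$ is non-increasing during training. This is similar in spirit to the monotonicity of the normalized margin of homogeneous classifiers~\cite{LL}.

For a convex loss, the second line of \eqref{eq:Rb} is only used when it gives $\Rb\le4R_0$. For the MSE we therefore have
\begin{equation}\label{eq:Rmse}
\Rb\le R_0\max\Big\{4,\ \frac{3\norm{x^\dagger}^2\norm{y}}{\sigma_A\rho^3}\Big\}\qquad\text{if }c>0.
\end{equation}

\medskip
\noindent\textbf{Local Lipschitz constant and complexity.}
Once $R$ and $c$ are chosen, the hidden layers matter only through $L_{\Rb}$. For fully connected networks of depth $H$ and losses with a Lipschitz gradient, $L_{\Rb}$ grows at most like $\Rb^{\,O(H)}$ (Lemma~\ref{lem:lip}). Theorem~\ref{thm:convex} then needs $\epsilon^{-O(H)}$ iterations, however small $\sigma_A$ is. Theorem~\ref{thm:main} gives the following.

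\begin{corollary}\label{cor:poly}
Consider a fully connected network of depth $H$ and the MSE, with $y\in\ran A$, $h_0\ne0$ and $f_0\le\Ly(0)$. Let $X\ge2$ be an upper bound on the hidden widths and on
\[
B,\quad|\phi(0)|,\quad\norm{u},\quad\norm{\theta_0},\quad1/\norm{h_0},\quad\norm{A},\quad1/\sigma_A,\quad\norm{y}.
\]
There is an absolute constant $C$ such that, if $\gamma\le X^{-CH^2}$, then $f_\tau\le f_0\exp(-\gamma\tau X^{-CH})$ for all $\tau$. In particular, $f_\tau\le\epsilon f_0$ can be reached in $X^{O(H^2)}\log(1/\epsilon)$ iterations, for any $\epsilon\in\,]0,1/2]$.
\end{corollary}

\noindent\textbf{Signal recovery.}
If $\xb$ is an interior point of $\Sigma'$, the restricted injectivity required for \eqref{eq:rec2} forces $A$ to be injective. The bound \eqref{eq:rec1} needs no such condition, and for $V_0=0$ its last term is the part of $\xb$ that $A$ does not see. Theorem~\ref{thm:rec} also removes the factor $1/\sigma_A$. Its exponent $2\mu/(2\mu+1)$ is the optimal worst-case order under this source condition, and its iteration count has the order known for the Landweber method~\cite[Chapters~3 and~6]{EHN}. In contrast with~\cite{JJ}, one network and one step-size serve for all noise levels. Our proof does need the dense last layer, so it does not cover the convolutional generator of~\cite{JJ}.

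\subsection{Probabilistic Bounds for a Randomly Initialized Two-Layer Network}
Condition \eqref{eq:init} is also useful for the random initialization of~\cite{BFQgd}, for which $f_0$ may exceed $\Ly(0)$. Let $h(W)=\phi(Wu)/\sqrt k$, where $u$ is a given unit vector. Let $W_0$ have independent standard Gaussian entries. Let $V_0$ be independent of $W_0$, with independent columns and centered entries bounded by $D$. Suppose that $C_\phi=(\mathbb E\,\phi(Z)^2)^{1/2}>0$, where $Z\sim\mathcal N(0,1)$.

\begin{corollary}\label{cor:two}
Consider the MSE with $y\in\ran A$. There is a constant $C$, depending only on $B$, $D$ and $C_\phi$, such that if
\[
k\ge C\kappa(A)^2\,n\log(2n),
\]
then with probability at least $1-1/n$ there exist $R$ and $c$ satisfying the hypotheses of Theorem~\ref{thm:main}.
\end{corollary}

This width depends neither on the signal nor on the noise. For the MSE, the corresponding corollary of~\cite{BFQgd} requires a width of order at least $\kappa(A)^4n^3$. The price of the smaller width is that our rate involves $\sigma$, which may be smaller than $\smin(J(\theta_0))/2$.

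\section{An Example at the Threshold}\label{sec:example}
Take $n=m=k=1$, $A=y=u=1$, the MSE, depth two, and $\phi(s)=\sqrt{1+s^2}-1$. Assumptions~\ref{a:loss} to~\ref{a:range} hold. Write $V=-v$, $W^{(1)}=w$ and $e=1+v\phi(w)$. Then $f=e^2/2$, and \eqref{eq:gd} reads
\[
v^+=v-\gamma e\phi(w),\qquad w^+=w-\gamma ev\phi'(w).
\]
On the open set $U=\{0<w<1,\ 1+w<v<3\}$ we have $0<\phi(w)\le\phi'(w)\le w$ and $ev<9$. For every $\gamma\le1/9$, it follows that
\[
0<w^+<w,\qquad v^+<v,\qquad v^+-w^+\ge v-w.
\]
Thus $U$ is invariant. From any point of $U$ the iterates are bounded and $\smin(J(\theta_0))>0$, yet $f_\tau>1/2=\Ly(0)$ for all $\tau$. Condition \eqref{eq:init} holds there with $c=f_0$ and $R$ small, and $f_0\to\Ly(0)$ as $w_0\to0$. So for every $\eta>0$, convergence to zero loss can fail if $c<\Ly(0)$ is relaxed to $c<(1+\eta)\Ly(0)$.

\section{Conclusion and Future Work}
When the last layer is trained and the initial loss is not much larger than that of the zero signal, gradient descent needs no overparametrization to fit the data. For convex losses it does so at polynomial rates. For the MSE and a last layer started at zero, early stopping makes it a regularization method of optimal order. We do not know whether the exponent in $\epsilon^{-2}$ is sharp, or whether the exponential radius is necessary for non-convex losses. Non-smooth activations and convolutional output layers also remain to be treated.

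\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:main}}
We begin with the inequality for convex functions, and then prove three lemmas on the trajectory.

\begin{lemma}\label{lem:key}
Let $F:\R^n\to\R_+$ be convex and $\mathcal C^1$, with $\inf F<F(0)$. There is a $\mathcal C^1$ function $\chi$ on $]\inf F,F(0)[$, with $\chi'>0$, that has the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $\inf F<F(x)<F(0)$ and $r=\nabla F(x)$, then
\[
\chi'(F(x))\norm{x}\norm{r}\ge1\qquad\text{and}\qquad
-\ip{r}{x}\le\tfrac13\chi'(F(x))\norm{x}^2\norm{r}^2.
\]
\item If $F(z)<s\le c<F(0)$ and $\rho=\dist(0,[F\le c])$, then
\[
1\le\exp\big(\chi(c)-\chi(s)\big)\le\frac{\norm{z}^4}{9\rho^4}\cdot\frac{F(0)-c}{s-F(z)}.
\]
In particular, $\Rad(z,s)\ge3R_0$ in \eqref{eq:rad}.
\end{enumerate}
\end{lemma}

\begin{proof}
For $a>0$, consider the Tikhonov value
\[
\Tik(a)=\min_{z}\Big\{F(z)+\frac a4\norm{z}^4\Big\}.
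\]
The minimizer $z_a$ is unique and locally bounded in $a$, hence continuous in $a$. It satisfies $\nabla F(z_a)=-a\norm{z_a}^2z_a$, so $z_a\ne0$ because $\nabla F(0)\neq0$. The inequalities
\[
\tfrac{a'-a}{4}\norm{z_{a'}}^4\le\Tik(a')-\Tik(a)\le\tfrac{a'-a}{4}\norm{z_a}^4
\]
show that $\Tik$ is $\mathcal C^1$, with $\Tik'(a)=\norm{z_a}^4/4>0$. Clearly $\Tik(a)\to\inf F$ as $a\to0$. As $a\to\infty$ we have $z_a\to0$, hence $\Tik(a)\to F(0)$. We can therefore define $\chi=\log\Tik^{-1}$ on $]\inf F,F(0)[$.

(i) Let $a=\Tik^{-1}(F(x))$ and $z=z_a$. Then
\[
\Delta:=F(x)-F(z)=\tfrac a4\norm{z}^4=a\Tik'(a)=1/\chi'(F(x)).
\]
The convexity inequality at $z$ gives $\Delta\ge-a\norm{z}^2\ip{z}{x-z}$, that is, $\ip xz\ge\frac34\norm{z}^2$. Consequently
\begin{equation}\label{eq:geom}
\norm{x-z}^2\le\norm{x}^2-\tfrac23\ip xz,\qquad\text{and}\qquad b:=\norm{x-z}/\norm{x}\le1.
\end{equation}
The convexity inequality at $x$ gives $\Delta\le\ip{r}{x-z}\le\norm{r}\norm{x}$, which is the first claim.

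For the second claim we may assume $\ip rx<0$. For any vector $v$, the eigenvalues of $\frac12(xv^\top+vx^\top)$ are at most $\frac12(\norm x\norm v+\ip xv)$. We take $v=z-x$ and use $\ip xz\le\frac32(1-b^2)\norm x^2$, which follows from \eqref{eq:geom}. This gives
\[
-\ip rx\,\Delta\le\ip rx\ip{r}{z-x}
\le\tfrac12\norm r^2\norm x^2\big(b+\tfrac12-\tfrac32b^2\big)\le\tfrac13\norm r^2\norm x^2.
\]

(ii) From $\Tik(a)\le F(z)+a\norm z^4/4$ we get $\Tik^{-1}(s)\ge4(s-F(z))/\norm z^4$. Now let $a=\Tik^{-1}(c)$. Since $F(z_a)\le c$, the number $q=\norm{z_a}/\rho$ is at least $1$. The point $z_a/q$ has norm $\rho$, so $F(z_a/q)\ge c$ by continuity. Convexity on the segment $[0,z_a]$ then gives $F(0)-F(z_a)\le q(F(0)-c)$. Hence
\[
\tfrac a4q^4\rho^4=c-F(z_a)\le(q-1)(F(0)-c).
\]
As $(q-1)/q^4\le27/256<1/9$, we obtain $\Tik^{-1}(c)\le4(F(0)-c)/(9\rho^4)$. Dividing the two bounds proves (ii).
\end{proof}

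We interpolate the iterates by $\theta(t)=\theta_\tau-(t-\gamma\tau)\nabla f(\theta_\tau)$ for $t\in[\gamma\tau,\gamma(\tau+1)]$. The quantities $V,h,x,f,\nabla f$ are evaluated along this path, and differential inequalities are understood outside the times $\gamma\tau$. For a given $\Rb>0$, let
\[
\ell(t)=\int_0^t\norm{\dot\theta},\qquad N(t)=\norm{V_0}_F+\ell(t)\ge\norm{V(t)}_F,\qquad I=\{t\ge0:\ell(t)\le\Rb\}.
\]
The set $I$ is a closed interval. If it is bounded, then $\ell=\Rb$ at its right end. In the next three lemmas we assume $\nu\in\,]1,10/9]$ and $\gamma L_{\Rb}\le1-1/\nu$.

\begin{lemma}\label{lem:path}
On $I$ we have
\begin{equation}\label{eq:desc}
\norm{\dot\theta+\nabla f}\le\tfrac1{10}\norm{\dot\theta},\qquad
\max\{\norm{\dot\theta},\norm{\nabla f}\}^2\le-\nu\dot f.
\end{equation}
Moreover, if $\ell(t)\le\frac9{10}\Rb$, then $\gamma\lceil t/\gamma\rceil\in I$.
\end{lemma}

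\begin{proof}
Let $t\in I\,\cap\,]\gamma\tau,\gamma(\tau+1)[$, $a=\nabla f(\theta(t))$ and $b=\nabla f(\theta_\tau)=-\dot\theta(t)$. Both $\theta(t)$ and $\theta_\tau$ lie in $\Ball(\theta_0,\Rb)$, so $\norm{a-b}\le(1-1/\nu)\norm b\le\norm b/10$. With $G=\max\{\norm a,\norm b\}$, we get
\[
-\dot f=\ip ab\ge G^2-G\norm{a-b}\ge G^2/\nu.
\]
Finally, $\norm{\nabla f}\le L_{\Rb}\Rb$ on the ball, so a step that starts there has length at most $\Rb/10$.
\end{proof}

For a level $s\le f_0$ we write $t_s=\inf\{t\in I:f(t)\le s\}$, with $\inf\emptyset=+\infty$.

\begin{lemma}\label{lem:first}
Let $\Rb\ge R$ and $c\le f_0$. Suppose that $R'<R$, where either
\begin{enumerate}[label=(\alph*)]
\item \ref{a:kl} and \ref{a:range} hold, $c\geq0$, $\sigma_R>0$ and $R'=\nu(\psi(f_0)-\psi(c))/(\sigma_A\sigma_R)$; or
\item $\lambda_R>0$ and $R'=\nu(f_0-c)/\lambda_R$.
\end{enumerate}
Then $\ell(t)\le R'$ for all finite $t\le t_c$. In case (b), we also have $t_c\le R/\lambda_R$.
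\end{lemma}

\begin{proof}
As long as $\ell\le R$ and $f>c$, we have $\norm{\nabla f}\ge\sigma_A\sigma_R/\psi'(f)$ in case (a), and $\norm{\nabla f}\ge\lambda_R$ in case (b). By \eqref{eq:desc}, $\norm{\dot\theta}\le-\nu\dot f/\norm{\nabla f}$. Integrating gives $\ell\le R'<R$, so $\ell$ cannot reach $R$ before $t_c$. In case (b), $-\dot f\ge\lambda_R^2/\nu$ until $t_c$, whence $t_c\le\nu(f_0-c)/\lambda_R^2\le R/\lambda_R$.
\end{proof}

\begin{lemma}\label{lem:growth}
Let $\Ly$ be convex, $c\le f_0$ and $c<F(0)$. Suppose that $t_c<\infty$ and $\ell(t_c)\le R$. For all $t\in I$ with $t\ge t_c$, and all $z$ with $F(z)<f(t)$,
\[
\norm{V(t)}_F\le\tfrac13\Rad(z,f(t)),\qquad N(t)\le\tfrac34\Rad(z,f(t)).
\]
\end{lemma}

\begin{proof}
On $[t_c,t]$ we have $\inf F<f\le c<F(0)$, so $x\neq0$ and $V\ne0$. Let $K=\exp\big(\frac12(\chi(c)-\chi(f))\big)$, so that $K(t_c)=1$ and $-\chi'(f)\dot f=2\dot K/K\ge0$. Lemma~\ref{lem:key}(i) and \eqref{eq:basic} give $\chi'(f)\norm V_F\norm{\nabla f}\ge1$. Multiplying by $\norm{\dot\theta}$ and using \eqref{eq:desc}, we obtain
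\begin{equation}\label{eq:speed}
\norm{\dot\theta}\le2\nu\norm V_F\,\dot K/K.
\end{equation}
Next, $\ip{V}{\nabla_Vf}=\ip{\nabla F(x)}{x}$. Using Lemma~\ref{lem:key}(i), \eqref{eq:basic}, \eqref{eq:desc} and \eqref{eq:speed}, we find
\begin{align*}
\frac{d}{dt}\norm V_F
&\le-\frac{\ip{\nabla F(x)}{x}}{\norm V_F}+\frac{\norm{\dot\theta}}{10}
\le\frac13\chi'(f)\norm V_F\norm{\nabla f}^2+\frac{\norm{\dot\theta}}{10}\\
&\le2\nu\Big(\frac13+\frac1{10}\Big)\norm V_F\frac{\dot K}{K}\le\norm V_F\frac{\dot K}{K}.
\end{align*}
Thus $\norm V_F/K$ is non-increasing, and $\norm V_F\le R_0K$. Inserting this in \eqref{eq:speed} and integrating gives
\[
N(t)\le R_0+2\nu R_0(K(t)-1)\le\tfrac{20}9R_0K(t).
\]
Lemma~\ref{lem:key}(ii) states that $R_0K(t)\le\Rad(z,f(t))/3$. Since $20/27<3/4$, both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) In all cases $\Rb\ge R$. We first show that
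\begin{equation}\label{eq:trap}
\ell<\Rb\qquad\text{and}\qquad\smin(J)\ge\sigma\qquad\text{on }I.
\end{equation}
Up to time $t_c$, this follows from Lemma~\ref{lem:first}. If $f$ vanishes at some time of $I$, then the path is constant afterwards by \eqref{eq:desc}. This settles the cases $c=0$ and $t_c=\infty$.

Let now $c>0$ and $t_c<\infty$. After $t_c$ we have $\norm x\ge\rho$ on $I$, so $\smin(J)\ge\rho/N$ by \eqref{eq:basic}. It therefore suffices to show that $N<\Rb$ there. While $f>0$, \ref{a:kl} and \ref{a:range} give $\psi'(f)\norm{\nabla f}\ge\sigma_A\rho/N$, and \eqref{eq:desc} yields
\[
\frac{\dot N}{N}\le-\frac{\nu}{\sigma_A\rho}\,\frac{d}{dt}\psi(f).
\]
For every $s\in\,]0,c]$ and every $t\in I$ with $t\ge t_s$, we deduce that
\begin{equation}\label{eq:tail}
N(t)\le N(t_s)\exp\big(\nu\psi(s)/(\sigma_A\rho)\big).
\end{equation}
In the second case of \eqref{eq:Rb}, take $s=c$. Since $N(t_c)\le\norm{V_0}_F+R'<R_0$, we get $N<\Rb$. In the first case, take $s=\psi^{-1}(\sigma_A\rho)<c$. Lemma~\ref{lem:growth} with $z=x^\dagger$ gives $N\le\frac34\Rad(x^\dagger,s)=\Rb/4$ on $I\cap[t_c,t_s]$. After $t_s$, \eqref{eq:tail} gives $N\le\exp(\nu)\Rb/4<\Rb$. This proves \eqref{eq:trap}, and hence $I=\R_+$.

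The path thus has length at most $\Rb$ and converges to some $\theta_\infty$. While $f>0$ we have $\psi'(f)\norm{\nabla f}\ge\sigma_A\sigma$, so by \eqref{eq:desc}
\[
\frac{d}{dt}\Psi(f)=-\psi'(f)^2\dot f\ge\frac{\sigma_A^2\sigma^2}{\nu},\qquad
\norm{\dot\theta}\le-\frac{\nu}{\sigma_A\sigma}\frac{d}{dt}\psi(f).
\]
The first inequality shows that $f\to0$, and integrating it over $[0,\gamma\tau]$ gives the rate for the loss. Integrating the second over $[\gamma\tau,\infty[$ gives the rate for the parameters.

(ii) By \eqref{eq:eb}, $\norm{Ax_\tau-y}\le\psi(f_\tau)\le\zeta_\tau$. Hence $\norm{A(x_\tau-\xb)}\le\zeta_\tau+\norm\varepsilon$, and the component of $x_\tau-\xb$ orthogonal to $\ker A$ has norm at most $(\zeta_\tau+\norm\varepsilon)/\sigma_A$. The columns of $\nabla_Vf$ lie in $\ran A^\top$, so $P_0V_\tau=P_0V_0$ and $P_0x_\tau=P_0V_0h_\tau$. This proves \eqref{eq:rec1}. For \eqref{eq:rec2} we argue as in~\cite{BFQgd}. We have
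\[
\lambda'\norm{x_\tau-\xb'}\le\norm{A(x_\tau-\xb)}+\norm A\dist(\xb,\Sigma'),
\]
and the triangle inequality concludes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}
\begin{proof}
Take $\nu=10/9$ and $s=F(z)+\epsilon$. We have $\Rb\ge3R_0\ge R$, so Lemma~\ref{lem:first}(b) gives $t_c\le R/\lambda_R$ and $\ell(t_c)\le R$. On $I\cap[t_c,t_s]$, Lemma~\ref{lem:growth} gives $\ell\le\frac34\Rad(z,s)\le\frac34\Rb$. So $I$ does not end before $t_s$.

Put $E=f-F(z)$, which is at least $\epsilon$ between $t_c$ and $t_s$. There, $\norm x$ and $\norm z$ are both at least $\rho$. By convexity, \eqref{eq:basic} and Lemma~\ref{lem:growth},
\[
E\le\norm{\nabla F(x)}(\norm x+\norm z)
\le\frac{2\norm z}{\rho}\norm V_F\norm{\nabla f}
\le\frac{2R_0\norm z^3}{3\rho^3}\sqrt{\frac{F(0)-c}{E}}\;\norm{\nabla f}.
\]
Since $-\dot E\ge\frac9{10}\norm{\nabla f}^2$, it follows that
\[
\frac{d}{dt}E^{-2}\ge\frac{81}{20}\cdot\frac{\rho^6}{R_0^2\norm z^6(F(0)-c)}.
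\]
As $E^{-2}\le\epsilon^{-2}$ until $t_s$, we conclude that
\begin{equation}\label{eq:hit}
t_s\le T_\epsilon\qquad\text{and}\qquad\ell(t_s)\le\tfrac34\Rad(z,s).
\end{equation}
By Lemma~\ref{lem:path}, the index $\tau=\lceil t_s/\gamma\rceil$ satisfies $\gamma\tau\in I$, and hence $f_\tau\le s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rec}}
We work in the setting of the theorem, with $\nu=10/9$. Put $p=\mu+\frac12$ and $e(t)=\norm{Ax(t)-y}$. For $\Lambda>0$, let $P_\Lambda$ and $Q_\Lambda$ be the spectral projectors of $A^\top A$ and $AA^\top$ for the interval $[0,\Lambda]$. Then
\begin{equation}\label{eq:src}
AP_\Lambda=Q_\Lambda A,\qquad\norm{P_\Lambda\xb}\le M\Lambda^\mu,\qquad\norm{Q_\Lambda y}\le M\Lambda^p+\delta.
\end{equation}
Splitting the spectrum in this way is a standard device of regularization theory~\cite{EHN}. In the next two lemmas we assume that
\begin{equation}\label{eq:step}
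\gamma L_{\Rb}\le1/10\qquad\text{and}\qquad\gamma M^2\norm h^2\le1\ \text{ on }\Ball(\theta_0,\Rb).
\end{equation}
The first lemma shows that the hidden layers cannot make $V$ grow quickly along small singular values.

\begin{lemma}\label{lem:spec}
For all $t\in I$ and $\Lambda>0$, we have $\norm{P_\Lambda V(t)}_F\le\sqrt t\,\norm{Q_\Lambda y}$.
\end{lemma}

\begin{proof}
Let $t=\gamma\tau+s\in I$ with $s\in[0,\gamma]$, and let $d=Q_\Lambda(y-Ax_\tau)$. Then $P_\Lambda V(t)=P_\Lambda V_\tau+sA^\top d\,h_\tau^\top$ and $AP_\Lambda V_\tau h_\tau=Q_\Lambda y-d$. By \eqref{eq:step},
\begin{align*}
\norm{P_\Lambda V(t)}_F^2-\norm{P_\Lambda V_\tau}_F^2
&=2s\ip{Q_\Lambda y-d}{d}+s^2\norm{h_\tau}^2\norm{A^\top d}^2\\
&\le s\big(2\ip{Q_\Lambda y}{d}-\norm d^2\big)\le s\norm{Q_\Lambda y}^2.
\end{align*}
We sum over the steps and use $V_0=0$.
\end{proof}

\begin{lemma}\label{lem:decay}
Let $[t',t'']\subset I$ be an interval on which $\norm h\ge\eta>0$ and $2\delta\le e\le\eb$. Put $T=t'+(M/\eb)^{1/p}\eta^{-2}$. There is a constant $C_\mu$, depending only on $\mu$, such that
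\[
t''\le C_\mu T\,(\eb/\delta)^{1/p},\qquad\ell(t'')-\ell(t')\le C_\mu\,\eb\sqrt T.
\]
\end{lemma}

\begin{proof}
Let $\beta(t)=\eb\,(T/t)^p$, so that $\beta(t)\ge M(t\eta^2)^{-p}$. Fix $t>0$ in the interval and $q>0$, and take $\Lambda=q/(t\norm{h(t)}^2)$. Lemma~\ref{lem:spec} gives
\[
\norm{Q_\Lambda Ax}\le\sqrt\Lambda\,\norm{P_\Lambda V}_F\norm h\le\sqrt q\,\norm{Q_\Lambda y},
\]
and \eqref{eq:src} gives $\norm{Q_\Lambda y}\le q^p\beta+\delta$. Moreover,
\[
\norm{\nabla f}^2\ge\norm h^2\norm{A^\top(Ax-y)}^2\ge\Lambda\norm h^2\big(e^2-\norm{Q_\Lambda(Ax-y)}^2\big).
\]
Together with \eqref{eq:desc}, this yields
\begin{equation}\label{eq:ode}
-e\dot e\ge\frac{9q}{10t}\Big(e^2-(1+\sqrt q)^2(q^p\beta+\delta)^2\Big)\qquad\text{for every }q>0.
\end{equation}

First take $q=2p$ and $C_1=2(1+\sqrt q)(q^p+1)$. Wherever $e\ge C_1\max\{\beta,\delta\}$, \eqref{eq:ode} gives $-\dot e\ge pe/t$, so $e/\beta$ is non-increasing there. We claim that
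\begin{equation}\label{eq:barrier}
e\le C_1\max\{\beta,\delta\}\qquad\text{on }[t',t''].
\end{equation}
For $t\le T$ this holds because $e\le\eb\le\beta$. Suppose that it fails at some $t>T$, and let $s\in[T,t[$ be the last time before $t$ at which $e\le C_1\beta$. On $[s,t]$ we have $e\ge C_1\beta$ and $e\ge e(t)>C_1\delta$. Hence $e(t)/\beta(t)\le e(s)/\beta(s)\le C_1$, a contradiction.

Next take $q=1/25$, so that $q^p\le1/5$. Let $T'>T$ be defined by $\beta(T')=\delta$. For $t\ge T'$ in the interval we have $\beta\le\delta\le e/2$, and \eqref{eq:ode} gives
\[
-\dot e\ge\frac{9}{250}\Big(1-\Big(\frac{18}{25}\Big)^2\Big)\frac et\ge\frac{e}{60t}.
\]
Thus $2\delta\le e(t)\le C_1\delta\,(T'/t)^{1/60}$ for these $t$. In all cases, therefore,
\[
t''\le C_1^{60}T'=C_1^{60}T(\eb/\delta)^{1/p},
\]
which is the first claim. It also shows that $\delta\le C_1^{60p}\beta$ on the interval, so \eqref{eq:barrier} gives $e\le C_1^{1+60p}\beta$.

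On any subinterval $[s,s']$, the Cauchy-Schwarz inequality and \eqref{eq:desc} give $\ell(s')-\ell(s)\le\sqrt{s'-s}\;e(s)$. We apply this to the intersections of $[t',t'']$ with $[0,T]$ and with $[2^jT,2^{j+1}T]$, $j\ge0$. The total is at most
\[
\eb\sqrt T\Big(1+C_1^{1+60p}\sum_{j\ge0}2^{-j\mu}\Big),
\]
which proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
In this proof, a \emph{constant} is a positive number that depends only on $h,\omega_0,\mu,M$, and $C$ denotes various constants. If $\norm y\le2\delta$, then $\tau_\delta=0$ and we go directly to Step~3. Otherwise $\delta<\norm y/2<\norm{A\xb}$, so $\delta$, $\norm y$ and $\norm{\xb}$ are bounded by constants. We have
\[
\nabla f=(rh^\top,\ Dh^\top V^\top r),\qquad r=A^\top(AVh-y).
\]
Hence $L_S$ is bounded by a constant for every constant radius $S$. We will choose a constant $\Rb\ge1$ below. It determines a constant $\gamma_0\le1$ such that \eqref{eq:step} holds for all $\gamma\le\gamma_0$.

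Let $t_*=\inf\{t\in I:e(t)\le2\delta\}$. In Steps~1 and~2 we prove that
\begin{equation}\label{eq:goal}
\ell(t)\le\Rb/2\quad\text{and}\quad t\le C\delta^{-1/p}\qquad\text{for all }t\in I\text{ with }t\le t_*.
\end{equation}
Let $\pi(s)=C_\mu M^{1/(2p)}s^{\mu/p}$, which tends to $0$ with $s$. The length bound of Lemma~\ref{lem:decay} implies
\begin{equation}\label{eq:len}
\ell(t'')-\ell(t')\le C_\mu\,\eb\sqrt{t'}+\pi(\eb)/\eta.
\end{equation}
Choose a constant $R_1\le1$ such that $\norm h\ge\norm{h_0}/2$ on $\Ball(\theta_0,R_1)$. Define the constant $e_1$ by $\pi(e_1)=R_1\norm{h_0}/4$.

\emph{Step 1: the case $\norm y\le e_1$.}
As long as $\ell\le R_1$ and $t\le t_*$, Lemma~\ref{lem:decay} applies on $[0,t]$ with $\eb=e_1$ and $\eta=\norm{h_0}/2$. Then \eqref{eq:len} gives $\ell\le R_1/2$. So $\ell$ cannot reach $R_1$ before $t_*$. Since $T$ is a constant here, \eqref{eq:goal} follows for any $\Rb\ge1$.

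\emph{Step 2: the case $\norm y>e_1$.}
By convexity,
\[
\norm{A^\top y}\norm{\xb}\ge F(0)-F(\xb)\ge\tfrac38\norm y^2.
\]
Thus $\norm{\nabla f(\theta_0)}=\norm{h_0}\norm{A^\top y}$ is bounded below by a constant. Take $R$ and $c$ from \eqref{eq:choice}, and recall that $f_0=F(0)$. Then $R_0=R\le1/2$, $R/\lambda_R\le C$ and $\frac38e_1^2\le c<F(0)$. Moreover,
\[
\rho\ge\frac{F(0)-c}{\norm{A^\top y}}\ge\rho_0
\]
for some constant $\rho_0$. Fix a constant $\eb\le e_1/2$ with $\pi(\eb)\le\rho_0/4$, and let $s=\frac12\max\{\eb,2\delta\}^2$. Then $s<f_0$, $t_s\le t_*$ and $s-F(\xb)\ge\frac38\eb^2$.

If $s\ge c$, we apply Lemma~\ref{lem:first}(b). If $s<c$, we apply \eqref{eq:hit} with $z=\xb$ and $\epsilon=s-F(\xb)$; by the preceding estimates, $T_\epsilon$ and $\Rad(\xb,s)$ are bounded by constants. In both cases there is a constant $C_2\ge1$, which does not depend on $\Rb$, such that
\[
t_s\le C_2\quad\text{and}\quad\ell(t_s)\le C_2\qquad\text{provided }\Rb\ge C_2.
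\]
We now fix $\Rb=4(C_2+C_\mu\eb\sqrt{C_2})$. Since $\delta$ is bounded by a constant, \eqref{eq:goal} holds for $t\le t_s$. If $2\delta\ge\eb$, then $t_s=t_*$ and we are done.

Otherwise $s=\eb^2/2<c$. On $I\cap[t_s,t_*]$ we then have $2\delta\le e\le\eb$ and
\[
\norm h\ge\norm x/\norm V_F\ge\rho_0/\Rb=:\eta.
\]
Lemma~\ref{lem:decay} applies with $t'=t_s$, and its $T$ is bounded by a constant. It gives $t\le C\delta^{-1/p}$, and \eqref{eq:len} gives
\[
\ell(t)\le C_2+C_\mu\eb\sqrt{C_2}+\Rb/4=\Rb/2.
\]
This completes the proof of \eqref{eq:goal}.

If $t_*$ were infinite, \eqref{eq:goal} would make $I$ bounded with $\ell\le\Rb/2$ at its right end, which is impossible. So $t_*<\infty$, and $\gamma\lceil t_*/\gamma\rceil\in I$ by Lemma~\ref{lem:path}. As $e$ is non-increasing on $I$, we get $\tau_\delta=\lceil t_*/\gamma\rceil$ and $\gamma\tau_\delta\le t_*+1\le C\delta^{-1/p}$.

\emph{Step 3: the recovery error.}
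Let $\Lambda=\delta^{1/p}$ and $x=x_{\tau_\delta}$. We have $\norm{A(x-\xb)}\le3\delta$ and $\norm{h_{\tau_\delta}}\le C$. By Lemma~\ref{lem:spec} (which is trivial at $t=0$) and \eqref{eq:src},
\begin{align*}
\norm{x-\xb}&\le\norm{P_\Lambda x}+\norm{P_\Lambda\xb}+\Lambda^{-1/2}\norm{A(x-\xb)}\\
&\le C\sqrt{\gamma\tau_\delta}\,(M+1)\delta+M\delta^{\mu/p}+3\delta^{1-1/(2p)}\le C\delta^{\mu/p},
\end{align*}
because $1-1/(2p)=\mu/p=2\mu/(2\mu+1)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:poly}}
The constants hidden in $O(\cdot)$ below are absolute.

\begin{lemma}\label{lem:lip}
Consider a fully connected network of depth $H$. Let $X\ge2$ bound the hidden widths, $B$, $|\phi(0)|$, $\norm u$, $\norm{\theta_0}$, $\norm A$, $\Lip(\nabla\Ly)$ and $\norm{\nabla\Ly(0)}$. On $\Ball(\theta_0,S)$, the norm of the Jacobian of $h$, the norm of $\nabla f$ and the Lipschitz constant of $\nabla f$ are at most $(X+S)^{O(H)}$.
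\end{lemma}

\begin{proof}
On the ball, all weight matrices have norm at most $\Theta=X+S$. Let $a_l$, $b_l$ and $c_l$ be, on the ball, the supremum of $\norm{g^{(l)}}$, the supremum of the norm of its Jacobian, and the Lipschitz constant of this Jacobian. Then $a_0\le X$ and $b_0=c_0=0$. The Jacobian of $W^{(l)}g^{(l-1)}$ has norm at most $a_{l-1}+\Theta b_{l-1}$ and Lipschitz constant at most $2b_{l-1}+\Theta c_{l-1}$. The chain rule gives
\begin{gather*}
a_l\le X^{3/2}+X\Theta a_{l-1},\qquad b_l\le X(a_{l-1}+\Theta b_{l-1}),\\
c_l\le X(a_{l-1}+\Theta b_{l-1})^2+X(2b_{l-1}+\Theta c_{l-1}).
\end{gather*}
The same bounds hold for the output layer $l=H$, whose activation is the identity. By induction, $a_l,b_l\le\Theta^{O(H)}$. The last recursion is linear in $c_{l-1}$, so $c_l\le\Theta^{O(H)}$ as well. Finally, $\norm{\nabla F(x)}\le G:=X^3a_H+X^2$ on the ball. Hence $\norm{\nabla f}\le Gb_H$ and $\Lip(\nabla f)\le X^3b_H^2+Gc_H$ there.
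\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Take $\nu=10/9$ and $\psi(s)=\sqrt{2s}$. By Lemma~\ref{lem:lip} and \eqref{eq:basic}, there is $R=X^{-O(H)}\le1$ with $\sigma_R\ge\norm{h_0}/2$. Define $c$ by
\[
\psi(c)=\max\{0,\ \psi(f_0)-\sigma_A\norm{h_0}R/4\}.
\]
Then $R'\le\nu R/2<R$. If $c>0$, we have $c<f_0\le F(0)$, and every $x\in[F\le c]$ satisfies
\[
\norm{Ax}\ge\norm y-\psi(c)\ge\sigma_A\norm{h_0}R/4.
\]
So $\rho\ge X^{-O(H)}$. Since $\norm{x^\dagger}\le\norm y/\sigma_A$, \eqref{eq:Rmse} gives $\Rb\le X^{O(H)}$. If $c=0$, then $\Rb=R$. In both cases $X^{-O(H)}\le\Rb\le X^{O(H)}$ and $\sigma\ge X^{-O(H)}$, and Lemma~\ref{lem:lip} gives $L_{\Rb}\le X^{O(H^2)}$. With $\Psi(s)=-\frac12\log s$, Theorem~\ref{thm:main}(i) reads $f_\tau\le f_0\exp(-2\sigma_A^2\sigma^2\gamma\tau/\nu)$, which proves the claim.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:two}}
\begin{proof}
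The variable $\norm{h_0}$ is a $(B/\sqrt k)$-Lipschitz function of the standard Gaussian vector $W_0u$, and $\mathbb E\norm{h_0}^2=C_\phi^2$. By the Gaussian Poincar\'e inequality its variance is at most $B^2/k$, so $\mathbb E\norm{h_0}\ge\frac34C_\phi$ when $C$ is large enough. Gaussian concentration then gives, again for $C$ large enough,
\[
\mathbb P\big(\norm{h_0}<C_\phi/2\big)\le\exp\big(-kC_\phi^2/(32B^2)\big)\le1/(2n).
\]
Conditionally on $W_0$, we apply Hoeffding's inequality to each coordinate of $x_0=V_0h_0$. By a union bound, $\norm{x_0}\le2D\norm{h_0}\sqrt{n\log(2n)}$ with probability at least $1-1/(2n)$.

Suppose that this bound holds and that $\norm{h_0}\ge C_\phi/2$. Take $R=\sqrt k\norm{h_0}/(2B)$. Since $h$ is $(B/\sqrt k)$-Lipschitz, \eqref{eq:basic} gives $\sigma_R\ge\norm{h_0}/2$. Let $c_0=\min\{f_0,F(0)\}$. The triangle inequality gives $\psi(f_0)-\psi(c_0)\le\norm{Ax_0}$. For $C$ large enough, we obtain
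\[
\nu\,\frac{\psi(f_0)-\psi(c_0)}{\sigma_A\sigma_R}\le\frac{40}{9}D\kappa(A)\sqrt{n\log(2n)}<\frac{\sqrt k\,C_\phi}{4B}\le R.
\]
Thus \eqref{eq:init} holds with $c=0$ if $c_0=0$, and with $c$ slightly below $c_0$ otherwise.
\end{proof}

\end{document}
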